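\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tB}{\widetilde{\mathsf{B}}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\oW}{\overline{W}}
\newcommand{\df}{\mathrm{df}}
\DeclareMathOperator{\Tr}{Tr}
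\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{A short proof of the dimension-free deterministic equivalent\\
for random feature regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defilippis, Loureiro and Misiakiewicz proved that the test error of random
feature ridge regression (RFRR) agrees with an explicit function of the feature
spectrum, up to a multiplicative error that does not depend on the dimension. We
give a short, self-contained proof. It rests on an exact identity for the error
vector of ridge regression, which becomes a scalar equation for the risk after
averaging over the samples. The resulting estimate is applied to the data and to
the random weights in turn. No result from random matrix theory is assumed. We
recover the theorem in full, with smaller exponents in the approximation rate,
and without its spectral cut-off or its polynomial lower bounds on the
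regularization.
\end{abstract}

\tableofcontents

\section{Introduction}

Random feature models \citep{RR07} are among the simplest learning methods in
which the number of parameters $p$ and the number of samples $n$ can be varied
independently. This has made them a standard setting for the study of
overparametrization \citep{MM22}. Given a feature map
$\varphi:\mathcal X\times\mathcal W\to\R$ and independent weights
$w_1,\dots,w_p\sim\mu_w$, one fits a predictor from the class
\begin{equation}\label{eq:class}
\mathcal F_{\rm RF}=\Big\{\hat f(x;a)=\frac1{\sqrt p}\sum_{j\le p}a_j\varphi(x,w_j)\;:\;a\in\R^p\Big\}.
\end{equation}
For ridge regression over this class, \citet[Theorem 3.3]{DLM24} established a
formula for the test error that had been predicted by \citet{SKGB23}. Their
guarantee holds at finite $n$ and $p$ and for infinite-dimensional features. It
bounds the relative error, so it remains informative when the risk is small.

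Their proof builds on the theory of \citet{MS24}, which itself extends
\citet{CM24}. It imports deterministic equivalents for four resolvent
functionals, two of which contain a product of resolvents, together with variants
for random test vectors. It then decomposes the target along the span of the
features, splits the spectrum at a cut-off, compares full and truncated fixed
points, and controls a random fixed point by uniform convergence over a grid. The
purpose of this paper is to show that these steps can be avoided. Our
contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We prove from first principles a relative-error formula for ridge
regression (Theorem~\ref{thm:ridge}). The proof works with the error vector of
the estimator. It treats bias and variance together, and it needs no
deterministic equivalent for a product of resolvents as an input.
\item We deduce the formula for RFRR (Theorem~\ref{thm:main}) by applying this
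result to the data and to the weights. The target and the features are never
decomposed, and no uniform convergence in the regularization is needed.
\item We check that Theorem~\ref{thm:main} contains the theorem of
\citet{DLM24}, with the same probability and over its whole range of parameters
(Corollary~\ref{cor:DLM}).
\end{enumerate}
Beyond linear algebra, the proofs use only the inequalities of Cauchy--Schwarz,
Markov, Jensen and Azuma.

\paragraph{Further related works ---}
Several ingredients are borrowed. Conditioning on the weights, and the two nested
fixed points this produces, are from \citet{DLM24}. The rescaled resolvent $P$
used below and the role of its operator norm are from \citet{CM24} and
\citet{MS24}. The scalar equation we derive is that of the equivalent sequence
model described in \citet[Section 2]{CM24}. Leave-one-out arguments are classical
for resolvents \citep{BS10}, and were used to obtain scalar equations for the
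error of regression estimators by \citet{EK13} and \citet{EK18}. Defining the
effective regularization from the random matrix first, and identifying it
afterwards, is a device found in \citet{LLC18}. Lemma~\ref{lem:apriori} follows
the Gaussian smoothing method of \citet{AC11} and \citet{Oli16}; see \citet{CG17}
for dimension-free uses. Lemma~\ref{lem:bdd} is a multiplicative variant of the
typical bounded differences inequalities of \citet{Kut02} and \citet{War16}. That
the spectral tail acts as a regularizer is familiar from \citet{BLLT20}.

Among more recent works, \citet{WCMM26} extend the RFRR formula to two-stage
training, relying on the results of \citet{MS24} and \citet{DLM24}. Resolvent
estimates under concentration of quadratic forms are proved by \citet{FMPW26} and
\citet{MaM26}, and two-resolvent estimates by \citet{SD26}. These three papers
concern dimension proportional to sample size. We are not aware of a second proof
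of the theorem considered here.

\section{Setting}

The data are $y_i=f_\star(x_i)+\eps_i$ for $i\le n$, with independent inputs
$x_i\sim\mu_x$. The noise variables are independent, with mean zero and variance
$\sigma_\eps^2$. Inputs, weights and noise are mutually independent. For
$\lambda>0$ and $Z_{ij}=p^{-1/2}\varphi(x_i,w_j)$, the ridge estimator in the
class \eqref{eq:class} and its noise-averaged excess risk are
\[
\hat a=(Z^\top Z+\lambda)^{-1}Z^\top y,\qquad
\cR=\E_\eps\,\E_{x\sim\mu_x}\big[(f_\star(x)-\hat f(x;\hat a))^2\big].
\]
Thus $\cR$ is a function of the inputs and the weights. As in \citet{DLM24}, the
feature map is square integrable and we have $L_2$ expansions
\[
\varphi(x,w)=\sum_{k\ge1}\xi_k\psi_k(x)\phi_k(w),\qquad
f_\star=\sum_{k\ge1}\beta_{*,k}\psi_k .
\]
Here $(\psi_k)$ and $(\phi_k)$ are orthonormal families, $\beta_*\in\ell_2$, and
$\xi_1\ge\xi_2\ge\dots>0$, signs being absorbed into $\phi_k$. We set
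$\Sigma=\diag(\xi_1^2,\xi_2^2,\dots)$, which has finite trace.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius
and trace norms. For $S\succeq0$ with eigenvalues $s_1\ge s_2\ge\cdots$ and real
$x\ge0$, the spectral tail is $T_S(x)=\sum_{k>x}s_k$.

\section{Deterministic equivalents}

We use Assumption 3.1 of \citet{DLM24} and the second half of their
Assumption 3.2.

\begin{assumption}[Concentration of the eigenfunctions]\label{ass:conc}
Let $z$ be either $(\xi_k\psi_k(x))_{k\ge1}$ or $(\xi_k\phi_k(w))_{k\ge1}$. For
all $t>0$ and all deterministic $A\succeq0$ with $\Tr(\Sigma A)<\infty$,
\[
\P\big(|z^\top Az-\Tr(\Sigma A)|>t\,\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\big)\le\sC_xe^{-t/\sC_x}.
\]
\end{assumption}

\begin{assumption}\label{ass:tech}
With $\nu_2,t_1,t_2$ as in Definition~\ref{def:equiv} below,
\[
t_1\le\sC_*t_2,\qquad
\langle\beta_*,(\Sigma+\nu_2)^{-1}\beta_*\rangle\le
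\sC_*\,\nu_2\langle\beta_*,(\Sigma+\nu_2)^{-2}\beta_*\rangle .
\]
\end{assumption}

\paragraph{Main result ---} The risk will be compared with the following
quantity.

\begin{definition}[Deterministic equivalent]\label{def:equiv}
Write $t_k=\Tr(\Sigma^k(\Sigma+\nu_2)^{-k})$, and let $\nu_1,\nu_2>0$ solve
\begin{equation}\label{eq:fixed}
n-\frac{\lambda}{\nu_1}=t_1=p-\frac{p\nu_1}{\nu_2}.
\end{equation}
Set
\begin{gather*}
\Upsilon=\frac pn\Big[\Big(1-\frac{\nu_1}{\nu_2}\Big)^2+\Big(\frac{\nu_1}{\nu_2}\Big)^2\frac{t_2}{p-t_2}\Big],
\qquad
\chi=\frac{\Tr(\Sigma(\Sigma+\nu_2)^{-2})}{p-t_2},\\
\tB=\nu_2^2\big[\langle\beta_*,(\Sigma+\nu_2)^{-2}\beta_*\rangle
+\chi\,\langle\beta_*,\Sigma(\Sigma+\nu_2)^{-2}\beta_*\rangle\big],
\qquad
\sR_{n,p}=\frac{\tB+\sigma_\eps^2\Upsilon}{1-\Upsilon}.
\end{gather*}
\end{definition}

Equating the two outer expressions in \eqref{eq:fixed} and solving for $\nu_1$
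gives the form with square roots in \citet[Definition 1]{DLM24}. Eliminating
$\nu_1$ instead gives
\begin{equation}\label{eq:root}
\nu_2\,(n-t_1)_+\,(p-t_1)_+=p\lambda .
\end{equation}
The left side is continuous in $\nu_2$, goes from $0$ to $\infty$, and increases
strictly where it is positive. So the solution exists and is unique.

For a constant $\eta\in(0,1/2)$, our rate involves the two condition numbers
\[
\varrho_1=1+\mathbf 1[n\le p/\eta]\,\frac{T_\Sigma(\eta n)}{\lambda},\qquad
\varrho_2=\frac{p\nu_1+T_\Sigma(\eta p)}{p\nu_1+T_\Sigma(2p)} .
\]

\begin{theorem}[Test error of RFRR]\label{thm:main}
Suppose Assumptions~\ref{ass:conc} and~\ref{ass:tech} hold, and let $D>0$. There
are $\eta\in(0,1/2)$, depending only on $\sC_x$, and $C$, depending only on
$\sC_x,\sC_*,D$, with the following property. If $n,p\ge2$, $\lambda>0$ and
\[
\cE_0:=\frac{\varrho_1^2\log^{5/2}n}{\sqrt n}
+\frac{\varrho_1^2\varrho_2^3\log^{5/2}p}{\sqrt p}\le\frac1C,
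\]
then $|\cR-\sR_{n,p}|\le C\,\cE_0\,\sR_{n,p}$ with probability at least
$1-n^{-D}-p^{-D}$.
\end{theorem}

To state the theorem in its original form, put
$r_\Sigma(k)=\xi_k^{-2}\sum_{j\ge k}\xi_j^2$ and
\begin{gather*}
M_\Sigma(k)=1+\frac{r_\Sigma(\lfloor\eta k\rfloor)\vee k}{k}\log\big(r_\Sigma(\lfloor\eta k\rfloor)\vee k\big),
\qquad
\rho_\kappa(p)=1+\frac{p\,\xi^2_{\lfloor\eta p\rfloor}}{\kappa}M_\Sigma(p),\\
\tilde\rho_\kappa(n,p)=1+\mathbf 1[n\le p/\eta]
\Big\{\frac{n\,\xi^2_{\lfloor\eta n\rfloor}}{\kappa}+\frac np\rho_\kappa(p)\Big\}M_\Sigma(n).
\end{gather*}
For a cut-off $\sm\in\mathbb N$, let $\gamma_\lambda=p\lambda/n+T_\Sigma(\sm)$ and
$\gamma_+=p\nu_1+T_\Sigma(\sm)$. The condition on $\sm$ appears in two forms in
\citet{DLM24}, and we allow either:
\begin{equation}\label{eq:cutoff}
\text{(i)}\quad p\,\xi_{\sm+1}^2\le\frac\lambda nT_\Sigma(\sm)\ \text{ with }\ \xi_1\le1,
\qquad\text{or}\qquad
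\text{(ii)}\quad p^2\xi_{\sm+1}^2\le\gamma_\lambda .
\end{equation}
Form (i) is the first half of their Assumption 3.2, and covers the normalization
$\xi_1=1$ used in the proof of their Lemma B.2. Form (ii) is the one used in their
Section B.2.

\begin{corollary}[Theorem 3.3 of \citealp{DLM24}]\label{cor:DLM}
Suppose Assumptions~\ref{ass:conc} and~\ref{ass:tech} and \eqref{eq:cutoff} hold.
For $D,K>0$ there is $C$, depending only on $\sC_x,\sC_*,D,K$, such that if
$n,p\ge C$, $\lambda>0$ and
\begin{equation}\label{eq:DLMcond}
\tilde\rho_\lambda(n,p)^{5/2}\log^{3/2}n\le K\sqrt n,\qquad
\tilde\rho_\lambda(n,p)^2\rho_{\gamma_+}(p)^8\log^4p\le K\sqrt p,
\end{equation}
then with probability at least $1-n^{-D}-p^{-D}$,
\[
|\cR-\sR_{n,p}|\le C\Big\{\frac{\tilde\rho_\lambda(n,p)^6\log^{7/2}n}{\sqrt n}
+\frac{\tilde\rho_\lambda(n,p)^2\rho_{\gamma_+}(p)^8\log^{7/2}p}{\sqrt p}\Big\}\,\sR_{n,p}.
\]
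\end{corollary}

We add three comments.
\begin{enumerate}[label=(\alph*)]
\item The corollary follows from $\varrho_1\le\tilde\rho_\lambda(n,p)$ and
$\varrho_2\le9\rho_{\gamma_+}(p)$. The exponents $6$, $8$ and $7/2$ in its rate
can therefore be lowered to $2$, $3$ and $5/2$. The original hypotheses
$\lambda\ge n^{-K}$ and $\gamma_\lambda\ge p^{-K}$ are not needed.
\item Taking $\sigma_\eps=0$ or $\beta_*=0$ gives relative bounds for the bias
and the variance separately.
\item Theorem~\ref{thm:main} and form (ii) are invariant under a common
rescaling of $\Sigma$ and $\lambda$, and need no normalization. The first
inequality in form (i) is not invariant. Remark~\ref{rem:scale} shows that the
corollary would be false if it were read without a normalization.
\end{enumerate}

\paragraph{Idea of the proof ---}
Given the weights, RFRR is ridge regression with isotropic covariates $g_i$ and a
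penalty determined by a matrix $S$. Let $e=\beta-\hat\beta$ be its error, and
$r_i$ the residual at sample $i$ of the estimator trained without that sample.
For any $\nu>0$ and $H=S(S+\nu)^{-1}$, the normal equations can be written as
\[
e=\bar e+H\Big(e-\frac1n\sum_i\zeta_ir_ig_i\Big),\qquad\bar e=(I-H)\beta,
\]
where the scalars $\zeta_i$ are all close to $1$ for a suitable $\nu$. Take the
inner product with $e+\bar e$ and average. The two terms in the bracket cancel,
except for the part of $e$ that depends on $g_i$. What remains is
\[
\text{risk}\approx\|\bar e\|^2+\frac{\Tr H^2}{n}\,(\text{risk}+\sigma^2),
\]
and solving gives the risk as a function of $S$. The functionals of $S$ that
appear come from a second ridge regression, whose samples are the weights, and
the same computation evaluates them. Appendix~\ref{app:ridge} proves the result
for ridge regression, and Appendix~\ref{app:rf} applies it.

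\newpage
\appendix
\section*{\LARGE Appendix}

\section{Deterministic equivalents for ridge regression}\label{app:ridge}

Let $g_1,\dots,g_n\in\R^d$, with $d<\infty$, be independent copies of a vector $g$
such that $\E gg^\top=I$ and
\begin{equation}\label{eq:Q}
\P\big(|g^\top Bg-\Tr B|>t\|B\|_F\big)\le C_0e^{-t/C_0}
\qquad\text{for all }B\in\R^{d\times d},\ t>0 .
\end{equation}
Integrating the tail gives $\E(g^\top z)^4\le\kappa\|z\|^4$ for all $z$, with
$\kappa\ge1$ depending only on $C_0$. We fix $\eta=1/(320\kappa)$.

Let $G$ have rows $g_i^\top$, and let $y=G\beta+\eps$, with independent centered
noise of variance $\sigma^2$. For a deterministic $S\succeq0$ and $\lambda>0$,
define
\begin{gather*}
\hat\beta=SG^\top(GSG^\top+\lambda)^{-1}y,\qquad e=\beta-\hat\beta,\qquad W=\E_\eps[ee^\top],\\
\df=\Tr\big(GSG^\top(GSG^\top+\lambda)^{-1}\big).
\end{gather*}
Write $H_\nu=S(S+\nu)^{-1}$. Let $\nu_*$ be the point where the decreasing
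function $\nu\mapsto\lambda/\nu+\Tr H_\nu$ equals $n$, and put
\[
H_*=H_{\nu_*},\qquad v_*=\frac{\Tr H_*^2}{n},\qquad\bar e_*=(I-H_*)\beta,\qquad
\oW=\bar e_*\bar e_*^\top+\frac{\|\bar e_*\|^2+\sigma^2}{n(1-v_*)}H_*^2 .
\]
Then
\begin{equation}\label{eq:Wbar}
\Tr\oW=\frac{\|\bar e_*\|^2+\sigma^2v_*}{1-v_*},\qquad
\oW=\bar e_*\bar e_*^\top+\frac{\Tr\oW+\sigma^2}{n}H_*^2 .
\end{equation}

\begin{theorem}[Ridge regression]\label{thm:ridge}
For $D>0$ there is $C$, depending only on $C_0$ and $D$, such that the following
is true. Suppose $n\ge2$ and
\[
\delta:=\frac{\varrho^2\log^{5/2}n}{\sqrt n}\le\frac1C,
\qquad\text{where}\qquad
\varrho:=\frac{\lambda+T_S(\eta n)}{\lambda+T_S(2n)} .
\]
Then with probability at least $1-n^{-D}$ we have
$|\Tr W-\Tr\oW|\le C\delta\Tr\oW$ and, if $S$ is invertible,
\[
|\Tr(H_*^{-1}W)-\Tr(H_*^{-1}\oW)|\le C\delta\Tr(H_*^{-1}\oW),\qquad
|\df-\Tr H_*|\le C\delta\Tr H_* .
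\]
\end{theorem}

\subsection{Preliminaries}

The quantities $W$, $\oW$ and $\varrho$ are continuous in $S$. Replacing $S$ by
$S+sI$ and letting $s\downarrow0$, we may assume that $S$ is invertible. We also
exclude the trivial case $\beta=0$, $\sigma=0$.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $C_0$ and $D$. We take
$\delta$ to be small in terms of these constants, which forces $n$ to be large.
Put $L=\log n$. An estimate holds \emph{with high probability} (w.h.p.) if, for
any prescribed $D'$, its constants can be chosen so that it fails with
probability at most $n^{-D'}$. This notion is preserved by union bounds over
$i\le n$.

\paragraph{Leave-one-out identities.}
Let
\[
P=(S^{-1}+G^\top G/\lambda)^{-1}=S-SG^\top(GSG^\top+\lambda)^{-1}GS .
\]
Then $\hat\beta=PG^\top y/\lambda$, and
\begin{equation}\label{eq:eP}
e=PS^{-1}\beta-PG^\top\eps/\lambda,\qquad\df=\Tr(I-S^{-1}P).
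\end{equation}
Let $P_i,e_i,W_i,\df_i$ be the same objects computed without sample $i$. Put
\[
\tau_i=\lambda+g_i^\top P_ig_i,\qquad u_i=P_ig_i/\tau_i,\qquad r_i=g_i^\top e_i+\eps_i .
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
P=P_i-\tau_iu_iu_i^\top,\qquad Pg_i=\lambda u_i,\qquad e=e_i-r_iu_i .
\end{equation}
In particular $y_i-g_i^\top\hat\beta=\lambda r_i/\tau_i$. The identity $P^{-1}P=I$
and the normal equations $\lambda S^{-1}\hat\beta=G^\top(y-G\hat\beta)$ therefore
read
\begin{equation}\label{eq:normal}
S^{-1}P=I-\sum_ig_iu_i^\top,\qquad S^{-1}e=S^{-1}\beta-\sum_i\frac{r_i}{\tau_i}g_i .
\end{equation}
If $B$ does not depend on $g_i$, then \eqref{eq:Q} gives w.h.p.
\begin{equation}\label{eq:quad}
|g_i^\top Bg_i-\Tr B|\lesssim L\|B\|_F,\qquad|g_i^\top Bg_i|\lesssim L\|B\|_1 .
\end{equation}

\paragraph{Four lemmas.}
Define two scales, with ratio $\nu_+/\nu_-=\varrho/\eta$:
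\[
\nu_-=\frac{\lambda+T_S(2n)}{n},\qquad\nu_+=\frac{\lambda+T_S(\eta n)}{\eta n}.
\]
Bounding the $k$-th eigenvalue of $H_{\nu_+}$ by $1$ for $k\le\eta n$ and by
$s_k/\nu_+$ otherwise, we get
\begin{equation}\label{eq:nuplus}
\lambda/\nu_++\Tr H_{\nu_+}\le2\eta n,\qquad\text{and hence}\qquad\nu_*\le\nu_+ .
\end{equation}
The following lemmas are proved in Section~\ref{app:tech}.

\begin{lemma}[A priori bound]\label{lem:apriori}
W.h.p., $P_i\preceq8\nu_+H_{\nu_+}$ for every $i$.
\end{lemma}

\begin{lemma}[Relative bounded differences]\label{lem:bdd}
Let $X,X_1,\dots,X_n$ be positive functions of $(g_1,\dots,g_n)$, where $X_i$ does
not depend on $g_i$, and let $m$ be a median of $X$. Let $\theta\ge1/n$, with
$\theta\sqrt{nL}$ sufficiently small. If w.h.p.\ $|X-X_i|\lesssim\theta X_i$ for
every $i$, then w.h.p.\ $X=(1+O(\theta\sqrt{nL}))\,m$.
\end{lemma}

\begin{lemma}[Averaging over one sample]\label{lem:avg}
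Let $\Omega$ be an event with $\P(\Omega^c)\le n^{-2}$, and write
$\E_\Omega=\E[\,\cdot\mid\Omega]$. Let $B$ be a matrix that depends only on
$g_2,\dots,g_n$, and let $\zeta$ be a random variable. Suppose that on $\Omega$ we
have $\|B\|_1\le\Lambda$ and $|\zeta-1|\le\theta$, for deterministic $\Lambda$ and
$\theta\ge1/n$. Then
\[
\E_\Omega|g_1^\top Bg_1|\lesssim\Lambda,\qquad
\E_\Omega[\zeta\,g_1^\top Bg_1]=\E_\Omega\Tr B+O(\theta\Lambda).
\]
\end{lemma}

\begin{lemma}[Stability of the fixed point]\label{lem:stab}
For any $S\succeq0$ we have $1-v_*\ge\nu_-/(4\nu_*)$. If $\nu>0$ satisfies
$|\lambda/\nu+\Tr H_\nu-n|\le\theta n$ with $\theta\le1/2$, then
$|\nu/\nu_*-1|\le8\theta\,\nu/\nu_-$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:ridge}}

\noindent{\bf Step 0: Choice of the effective regularization.}
The matrix $S-P$ has rank at most $n$, so Weyl's inequality gives
$\Tr P\ge T_S(n)\ge T_S(2n)$. By Lemma~\ref{lem:apriori} and \eqref{eq:nuplus},
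w.h.p.
\begin{equation}\label{eq:Pbound}
\|P_i\|\le8\nu_+,\qquad\lambda+\Tr P\le\lambda+\Tr P_i\le16\eta n\nu_+\le n\nu_+ .
\end{equation}
Choose $\nu$ so that $n\nu$ is a median of $\lambda+\Tr P$. Then
$\nu_-\le\nu\le\nu_+$. Set
\[
a=\frac{\nu_+}{\nu}\ge1,\qquad b=\frac{\nu}{\nu_-}\ge1,\qquad
\omega_0=\frac{aL}{\sqrt n},\qquad\omega=\frac{a^2L^{5/2}}{\sqrt n}.
\]
Since $ab=\varrho/\eta$, we have
$\omega_0\le a\omega_0\le\omega\le b^2\omega=\delta/\eta^2$, so all of these are
small.

Write $H=H_\nu$, $\bar e=(I-H)\beta$ and $\zeta_i=n\nu/\tau_i$. Because
$H^{-1}=I+\nu S^{-1}$, the identities \eqref{eq:normal} are equivalent to
\begin{align}
P&=\nu H+H\Big(P-\frac1n\sum_i\zeta_i\,g_ig_i^\top P_i\Big),\label{eq:idP}\\
e&=\bar e+H\Big(e-\frac1n\sum_i\zeta_i\,r_ig_i\Big).\label{eq:ide}
\end{align}
From now on $A$ is either $I$ or $H^{-1}$. We set $Q=AH\in\{H,I\}$ and
$v_A=\Tr(AH^2)/n$. We claim that w.h.p.
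\begin{equation}\label{eq:PA}
\|A^{1/2}P_i\|\le8\nu_+,\qquad
\Tr(P_iAP_i)\le64\,n\nu_+^2\min(1,v_A),\qquad
\|P_iQ\|_1\le8\,n\nu_+v_A .
\end{equation}
Indeed, Lemma~\ref{lem:apriori} and $\nu\le\nu_+$ give $P_i\preceq8\nu_+H$. Hence
$A\preceq H^{-1}\preceq8\nu_+P_i^{-1}$, and so
$P_iAP_i\preceq8\nu_+P_i\preceq64\nu_+^2H$. This gives the first bound. It also
gives the second, using \eqref{eq:Pbound} and, when $A=I$, the inequality
$\Tr P_i^2\le64\nu_+^2\Tr H^2$. The third follows from
$\|P_iQ\|_1\le\|P_iA^{1/2}\|_F\|A^{1/2}H\|_F$.

\medskip
\noindent{\bf Step 1: Concentration.}
We apply Lemma~\ref{lem:bdd} to three quantities. All estimates in this step hold
w.h.p., for every $i$ and both choices of $A$.

\emph{The denominators.} By \eqref{eq:loo},
$0\le\Tr P_i-\Tr P=g_i^\top P_i^2g_i/\tau_i\le\|P_i\|\le8\nu_+$.
Lemma~\ref{lem:bdd}, with $X=\lambda+\Tr P+n\nu_+$ and $\theta=1/n$, gives
$|\lambda+\Tr P-n\nu|\lesssim\nu_+\sqrt{nL}$. Also
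$\|P_iQ\|_F\le\|P_i\|_F\lesssim\nu_+\sqrt n$ by \eqref{eq:Pbound}. Since
$L\nu_+\sqrt n=\omega_0n\nu$, we conclude from \eqref{eq:quad} that
\begin{equation}\label{eq:den}
\frac{\lambda+\Tr P_i}{n\nu}=1+O(\omega_0),\qquad
\frac{g_i^\top P_iQg_i}{n\nu}=\frac{\Tr(P_iQ)}{n\nu}+O(\omega_0),\qquad
\zeta_i=1+O(\omega_0).
\end{equation}

\emph{The risk.} Let $X=\Tr(AW)+\sigma^2v_A$ and $X_i=\Tr(AW_i)+\sigma^2v_A$.
These are positive by \eqref{eq:eP}. By \eqref{eq:loo},
\[
X-X_i=-\frac{2\,g_i^\top W_iAP_ig_i}{\tau_i}
+\frac{(g_i^\top W_ig_i+\sigma^2)\,g_i^\top P_iAP_ig_i}{\tau_i^2}.
\]
As $A\succeq I$, we have $\Tr W_i\le\Tr(AW_i)$ and
$\|W_iAP_i\|_1\le\Tr(AW_i)\,\|A^{1/2}P_i\|$. By \eqref{eq:quad}, \eqref{eq:PA} and
\eqref{eq:den}, the first term is $O(aLX_i/n)$ and the second is
$O(a^2L^2X_i/n)$. So Lemma~\ref{lem:bdd} applies with $\theta=\omega_0^2$, for
which $\theta\sqrt{nL}=\omega$. The second term equals
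$\E_\eps\|A^{1/2}(e-e_i)\|^2$. With $m_A$ a median of $X$, we therefore have
\begin{equation}\label{eq:riskconc}
X=(1+O(\omega))\,m_A,\qquad X_i=(1+O(\omega))\,m_A,\qquad
\E_\eps\|e-e_i\|^2\lesssim\omega_0^2\,m_A .
\end{equation}

\emph{The degrees of freedom.} Since $S^{-1}\preceq P_i^{-1}$ and
$\Tr P_i\le8\nu_+\Tr H$,
\[
0\le\df-\df_i=\frac{g_i^\top P_iS^{-1}P_ig_i}{\tau_i}
\le\frac{g_i^\top P_ig_i}{\tau_i}\lesssim\frac{aL}{n}\Tr H\le\omega_0^2\Tr H .
\]
Lemma~\ref{lem:bdd} gives a deterministic $m'$ with
\begin{equation}\label{eq:dfconc}
\df+\Tr H=(1+O(\omega))\,m' .
\end{equation}

Let $\Omega$ be the event on which \eqref{eq:Pbound} and
\eqref{eq:PA}--\eqref{eq:dfconc} hold for all $i$ and both $A$, with constants
chosen so that $\P(\Omega^c)\le n^{-\max(D,2)}$. This event depends only on $G$
and is invariant under permutations of the samples. Under $\E_\Omega$ we may
therefore replace an average over $i$ by its term $i=1$.

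\medskip
\noindent{\bf Step 2: The equation for $\nu$.}
Multiply \eqref{eq:idP} by $Q$, take the trace, and apply $\E_\Omega$.
Lemma~\ref{lem:avg} with $B=P_1QH$ and $\Lambda=8n\nu_+v_A$ gives
\[
\E_\Omega\Tr(QP)=n\nu v_A-\E_\Omega\Tr\big(QH(P_1-P)\big)+O(a\omega_0\,n\nu v_A).
\]
We have $0\le\Tr(QH(P_1-P))\le\Tr(Q(P_1-P))=g_1^\top P_1QP_1g_1/\tau_1$. On
$\Omega$, $\|P_1QP_1\|_1\le64n\nu_+^2v_A$, so by Lemma~\ref{lem:avg} the last
expression has mean $O(a^2\nu v_A)=O(\omega\,n\nu v_A)$. This proves the first
estimate below, and the second follows from it by Lemma~\ref{lem:avg} with
$B=P_1Q$:
\begin{equation}\label{eq:first}
\E_\Omega\frac{\Tr(P_1Q)}{n\nu}=(1+O(\omega))\,v_A,\qquad
\E_\Omega\Big[\zeta_1^k\,\frac{g_1^\top P_1Qg_1}{n\nu}\Big]=(1+O(\omega))\,v_A
\quad(k=1,2).
\end{equation}
Now take $Q=I$, so that $nv_A=\Tr H$. Comparing the first estimates in
\eqref{eq:den} and \eqref{eq:first} gives $\lambda/\nu+\Tr H=(1+O(\omega))\,n$. By
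Lemma~\ref{lem:stab},
\begin{equation}\label{eq:nu}
\nu=(1+O(b\omega))\,\nu_*,\qquad1-v_*\gtrsim1/b .
\end{equation}
Replacing $\nu$ by $\nu_*$ thus multiplies each eigenvalue of $H$, $I-H$ and
$H^{-1}$ by $1+O(b\omega)$, and leaves the eigenvectors unchanged.

By \eqref{eq:eP} and \eqref{eq:normal},
$\df=\sum_i\zeta_i\,g_i^\top P_ig_i/(n\nu)$. Hence
$\E_\Omega\df=(1+O(\omega))\Tr H$ by \eqref{eq:first}. With \eqref{eq:dfconc} and
\eqref{eq:nu} we get $\df=(1+O(b\omega))\Tr H_*$ on $\Omega$. This is the last
claim of the theorem.

\medskip
\noindent{\bf Step 3: The equation for the risk.}
Let $R_A=\E_\Omega\Tr(AW)$ and $\Lambda=m_A+\bar e^\top A\bar e$. Since
$A\succeq I$, \eqref{eq:riskconc} shows that $\Tr W$, $\Tr W_1$, $m_I$ and
$\|\bar e\|^2$ are all $O(\Lambda)$ on $\Omega$.

Take the inner product of \eqref{eq:ide} with $A(e+\bar e)$ and apply
$\E_\Omega\E_\eps$. In the term containing $g_1$, substitute $e=e_1-r_1u_1$. This
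gives the exact identity
\[
R_A-\bar e^\top A\bar e=\mathrm{I}-\mathrm{II}+\mathrm{III},
\]
where, with $B=\E_\eps[e_1(e_1+\bar e)^\top]\,Q$,
\begin{gather*}
\mathrm{I}=\E_\Omega\E_\eps[(e+\bar e)^\top Qe],\qquad
\mathrm{II}=\E_\Omega[\zeta_1\,g_1^\top Bg_1],\\
\mathrm{III}=\E_\Omega\Big[\zeta_1^2\,(g_1^\top W_1g_1+\sigma^2)\,\frac{g_1^\top P_1Qg_1}{n\nu}\Big].
\end{gather*}

On $\Omega$ we have
$\|B\|_1\le\E_\eps[\|e_1\|(\|e_1\|+\|\bar e\|)]\lesssim\Lambda$. By
Lemma~\ref{lem:avg},
\[
\mathrm{II}=\E_\Omega\E_\eps[(e_1+\bar e)^\top Qe_1]+O(\omega_0\Lambda).
\]
This integrand differs from that of $\mathrm I$ by at most
$\|e-e_1\|(\|e\|+\|e_1\|+\|\bar e\|)$. Cauchy--Schwarz and \eqref{eq:riskconc}
give $\mathrm{I}-\mathrm{II}=O(\omega_0\Lambda)$.

By \eqref{eq:first}, the part of $\mathrm{III}$ containing $\sigma^2$ equals
$(1+O(\omega))\,\sigma^2v_A$. For the other part, let $q=\Tr(P_1Q)/(n\nu)$. This
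does not depend on $g_1$ and lies in $[0,2]$ on $\Omega$. By \eqref{eq:den}, that
part equals
\[
\E_\Omega\big[\zeta_1^2\,g_1^\top W_1g_1\,(q+O(\omega_0))\big]
=\E_\Omega[q\Tr W_1]+O(\omega_0\Lambda)
=(1+O(\omega))\,v_AR_I+O(\omega\Lambda).
\]
The first equality is Lemma~\ref{lem:avg}, applied to $qW_1$ and to $W_1$. The
second uses \eqref{eq:first} and the estimate $\Tr W_1=R_I+O(\omega m_I)$, which
holds on $\Omega$ by \eqref{eq:riskconc}.

Collecting the terms,
\[
R_A=\bar e^\top A\bar e+(1+O(\omega))\,v_A(R_I+\sigma^2)+O(\omega\Lambda).
\]
By \eqref{eq:riskconc}, $\Lambda\lesssim R_A+\sigma^2v_A+\bar e^\top A\bar e$. The
last error can therefore be absorbed, and
$R_A=(1+O(\omega))[\bar e^\top A\bar e+v_A(R_I+\sigma^2)]$. In particular
$m_A\lesssim R_A$, so $\Tr(AW)=(1+O(\omega))R_A$ on $\Omega$. Hence on $\Omega$
\begin{equation}\label{eq:scalar}
\Tr(AW)=(1+O(\omega))\big[\bar e^\top A\bar e+v_A(\Tr W+\sigma^2)\big].
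\end{equation}

\medskip
\noindent{\bf Step 4: Solving the equation.}
By \eqref{eq:nu}, we may replace $\nu$ by $\nu_*$ throughout \eqref{eq:scalar},
with $O(b\omega)$ in place of $O(\omega)$. For $A=I$ this gives
$\Tr W=(1+\theta)[\|\bar e_*\|^2+v_*(\Tr W+\sigma^2)]$ with $\theta=O(b\omega)$.
By \eqref{eq:Wbar} and $1-v_*\gtrsim1/b$,
\[
\Tr W=\frac{(1+\theta)(1-v_*)}{1-v_*-\theta v_*}\,\Tr\oW=(1+O(b^2\omega))\Tr\oW .
\]
Inserting this into the equation for $A=H_*^{-1}$ and using \eqref{eq:Wbar} again
gives $\Tr(H_*^{-1}W)=(1+O(b^2\omega))\Tr(H_*^{-1}\oW)$. Since
$b^2\omega=\delta/\eta^2$, the theorem follows.\qed

\subsection{Technical results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Fix $i$, and let $G_i$ consist of the other $N=n-1$ rows of $G$. Put
$\Gamma=H_{\nu_+}/(2\eta n)$. By \eqref{eq:nuplus}, $\Tr\Gamma\le1$ and
$\|\Gamma\|_F^2\le1/(2\eta n)$. So \eqref{eq:quad} gives w.h.p.\
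$g_j^\top\Gamma g_j\le\Tr\Gamma+1/4$ for all $j$. With $t=16\eta=1/(20\kappa)$,
define
\[
f(z)=tN\|z\|^2-t\|G_iz\|^2-\tfrac12\kappa t^2N\|z\|^4 .
\]
Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we have $\E e^{f(z)}\le1$ for every fixed
$z$. By Markov's inequality, $\E_{z\sim\mathcal N(0,\Gamma)}e^{f(z)}\le e^{\eta n}$
with probability at least $1-e^{-\eta n}$. We work on these two events.

Let $x$ be any unit vector. A Gaussian change of measure and Jensen's inequality
give
\[
\E_{z\sim\mathcal N(x,\Gamma)}f(z)
\le\log\E_{z\sim\mathcal N(0,\Gamma)}e^{f(z)}+\tfrac12x^\top\Gamma^{-1}x
\le\eta n\,(2+\nu_+x^\top S^{-1}x).
\]
For $z\sim\mathcal N(x,\Gamma)$ we have
$\E\|z\|^4=(1+\Tr\Gamma)^2+2\Tr\Gamma^2+4x^\top\Gamma x\le10$. The left side is
therefore at least
\[
tN-t\|G_ix\|^2-tN/4-5\kappa t^2N=t\,(N/2-\|G_ix\|^2)\ge t\,(n/4-\|G_ix\|^2).
\]
Divide by $tn\nu_+$ and use $n\nu_+\ge\lambda$ to obtain
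\[
\frac1{8\nu_+}\le\frac{\|G_ix\|^2}{\lambda}+\frac{x^\top S^{-1}x}{16}.
\]
Adding $x^\top S^{-1}x/8$ to both sides shows that
$\frac18(\nu_+^{-1}+S^{-1})\preceq P_i^{-1}$. Inverting gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bdd}]
Fix $D'\ge1$. After enlarging $\theta$ by a constant factor, we have
$\P(|X-X_i|>\theta X_i)\le n^{-D'-3}$. Put $Y=X/(X+m)$ and $Y_i=X_i/(X_i+m)$. Then
$|Y-Y_i|\le\min(1,|X-X_i|/X_i)$. So $Y-Y_i=U_i+V_i$ with $|U_i|\le\theta$ and
$\E|V_i|\le n^{-D'-3}$.

Let $\Delta_i=\E[\,\cdot\mid g_1,\dots,g_i]-\E[\,\cdot\mid g_1,\dots,g_{i-1}]$.
Since $\Delta_iY_i=0$,
\[
Y-\E Y=\sum_i\Delta_iU_i+\sum_i\Delta_iV_i .
\]
The first sum is a martingale with increments bounded by $2\theta$. By the
inequality of \citet{Azu67}, its absolute value exceeds $s$ with probability at
most $2e^{-s^2/(8n\theta^2)}$. By Markov's inequality, the absolute value of the
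second sum exceeds $1/n$ with probability at most $2n^{-D'-1}$. Thus
$|Y-\E Y|\le s:=C_{D'}\theta\sqrt{nL}$ with probability at least $1-n^{-D'}>1/2$.
As $1/2$ is a median of $Y$, this forces $|\E Y-1/2|\le s$. With the same
probability, $|X-m|/(X+m)=|2Y-1|\le4s$, and the claim follows when $s\le1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Replace $B$ by $B\,\mathbf 1[\|B\|_1\le\Lambda]$. This changes nothing on $\Omega$
and keeps $B$ independent of $g_1$. Now $U=g_1^\top Bg_1-\Tr B$ has mean zero, and
$\E U^2\lesssim\Lambda^2$ by \eqref{eq:Q}. This gives the first bound, and so
replacing $\zeta$ by $1$ costs $O(\theta\Lambda)$. Finally,
$|\E[U\mathbf 1_\Omega]|=|\E[U\mathbf 1_{\Omega^c}]|\lesssim\Lambda/n$ by
Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $h_k=s_k/(s_k+\nu)$ and $h_k^*=s_k/(s_k+\nu_*)$. These sequences are
nonincreasing, with sums at most $3n/2$ and $n$. Hence $h_k\le3/4$ and
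$h_k^*\le1/2$ for $k>2n$. From $n=\lambda/\nu_*+\sum_kh_k^*$ we get
\begin{align*}
n(1-v_*)&=\frac1{\nu_*}\Big[\lambda+\sum_ks_k(1-h_k^*)^2\Big],\\
n-\frac\lambda\nu-\Tr H_\nu&=\frac{\nu-\nu_*}{\nu\nu_*}\Big[\lambda+\sum_ks_k(1-h_k)(1-h_k^*)\Big].
\end{align*}
The two brackets are at least $n\nu_-/4$ and $n\nu_-/8$ respectively, which gives
both claims.
\end{proof}

\section{Proof of the deterministic equivalent for RFRR}\label{app:rf}

In this appendix constants may also depend on $\sC_*$. We write $\cE_0$ as
$\delta_1+\varrho_1^2\delta_2$, where
\[
\delta_1=\frac{\varrho_1^2\log^{5/2}n}{\sqrt n},\qquad
\delta_2=\frac{\varrho_2^3\log^{5/2}p}{\sqrt p}.
\]

\subsection{Preliminaries}

\paragraph{Reduction to finite dimension.}
Let $F$ be the matrix with entries $F_{jk}=\xi_k\phi_k(w_j)$. By orthonormality of
the $\psi_k$,
\[
\cR=\E_\eps\big\|\beta_*-p^{-1/2}F^\top(Z^\top Z+\lambda)^{-1}Z^\top y\big\|^2 .
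\]
Truncate the expansions of $\varphi$ and $f_\star$ after $d$ terms. As
$d\to\infty$, the truncated versions of $\beta_*$, $F$, $Z$ and
$(f_\star(x_i))_{i\le n}$ converge in mean square, in Euclidean or Frobenius norm.
The risk is a continuous function of these objects, so the truncated risk tends
to $\cR$ in probability. The left side of \eqref{eq:root} converges pointwise, so
by monotonicity its root $\nu_2$ converges. Then so do $\nu_1$, $\sR_{n,p}$,
$\varrho_1$, $\varrho_2$, and both sides of each inequality in
Assumption~\ref{ass:tech}. For large $d$ that assumption holds with constant
$2\sC_*$. It is therefore enough to prove Theorem~\ref{thm:main} for $d<\infty$,
with constants independent of $d$.

\paragraph{Reduction to ridge regression.}
Let $g_i=(\psi_k(x_i))_{k\le d}$ and $g_j'=(\phi_k(w_j))_{k\le d}$. Both vectors
are isotropic and satisfy \eqref{eq:Q} with $C_0=2\sC_x$. To see this, split the
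symmetric part of $B$ into its positive and negative parts $B_\pm$, and apply
Assumption~\ref{ass:conc} to $\Sigma^{-1/2}B_\pm\Sigma^{-1/2}$. This value of
$C_0$ fixes $\eta$. Since $Z=GF^\top/\sqrt p$,
\[
p^{-1/2}F^\top\hat a=SG^\top(GSG^\top+\lambda)^{-1}y,\qquad S:=F^\top F/p .
\]
Given the weights, $\cR$ is thus the quantity $\Tr W$ of
Appendix~\ref{app:ridge}, for this $S$, $\beta=\beta_*$ and $\sigma=\sigma_\eps$.

\paragraph{Fixed points.}
Substituting $\nu_1/\nu_2=1-t_1/p$ into the definition of $\Upsilon$, and using
$t_2\le t_1<p$, we get
\begin{equation}\label{eq:Ups}
n\Upsilon=t_1-\frac{(p-t_1)(t_1-t_2)}{p-t_2}\in[t_2,t_1].
\end{equation}
If $n>p/\eta$, then $t_1<p<\eta n$. In every case
$t_1\le\eta n+T_\Sigma(\eta n)/\nu_1$, because $\nu_1\le\nu_2$. Therefore
$n\nu_1=\lambda+\nu_1t_1\le\lambda\varrho_1+\eta n\nu_1$, and so
\begin{equation}\label{eq:cond1}
\frac1{1-\Upsilon}\le\frac1{1-t_1/n}=\frac{n\nu_1}{\lambda}\le2\varrho_1 .
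\end{equation}

\subsection{Deterministic equivalents for functionals of the weights}

\begin{proposition}\label{prop:weights}
Let $J=S(S+\nu_1)^{-1}$. Under the hypotheses of Theorem~\ref{thm:main}, with
probability at least $1-p^{-D}$ we have $\lambda+T_S(\eta n)\lesssim\lambda\varrho_1$
and
\[
\Tr J=(1+O(\delta_2))\,t_1,\qquad
\Tr J^2=(1+O(\delta_2))\,n\Upsilon,\qquad
\|(I-J)\beta_*\|^2=(1+O(\delta_2))\,\tB .
\]
\end{proposition}

\begin{proof}
{\bf Step 1: An auxiliary ridge regression.}
Apply Theorem~\ref{thm:ridge}, with exponent $D+1$, to the $p$ samples $g_j'$,
the matrix $\Sigma$, the regularization $p\nu_1$, a target $\Sigma^{1/2}\beta$ and
a noise variance $\sigma^2$. We choose $\beta$ and $\sigma$ below. In Steps 1--3,
the symbols $P,e,W,\oW,\df$ and the starred quantities of
Appendix~\ref{app:ridge} refer to this model. By \eqref{eq:fixed},
\[
\nu_*=\nu_2,\qquad v_*=t_2/p,\qquad\varrho=\varrho_2,\qquad\delta=\delta_2/\varrho_2 .
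\]
Also $P=\Sigma^{1/2}(I-J)\Sigma^{1/2}$. By \eqref{eq:eP}, $\df=\Tr J$, which gives
the estimate for $\Tr J$, and
$\Sigma^{-1/2}e=(I-J)(\beta-F^\top\eps/(p\nu_1))$. Now
$\nu_2\Sigma^{-1}=H_*^{-1}-I$. Subtracting the two estimates for $W$ in
Theorem~\ref{thm:ridge} therefore gives
\begin{equation}\label{eq:aux}
\|(I-J)\beta\|^2+\frac{\sigma^2}{p\nu_1}\Tr(J-J^2)=\Tr(\Sigma^{-1}W)
=\Tr(\Sigma^{-1}\oW)+O\Big(\frac{\delta}{\nu_2}\Tr(H_*^{-1}\oW)\Big).
\end{equation}

\noindent{\bf Step 2: The variance functional.}
Take $\beta=0$ and $\sigma^2=p\nu_1=\nu_2(p-t_1)$. Then
$\oW=\nu_2\frac{p-t_1}{p-t_2}H_*^2$, and \eqref{eq:aux} reads
\[
\Tr(J-J^2)=\frac{(p-t_1)(t_1-t_2)}{p-t_2}+O(\delta t_1).
\]
By \eqref{eq:Ups}, $\Tr J^2=n\Upsilon+O(\delta t_1)$. This suffices, because
$t_1\le\sC_*t_2\le\sC_*n\Upsilon$.

\medskip
\noindent{\bf Step 3: The bias functional.}
Take $\beta=\beta_*$ and $\sigma=0$. Then
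$\bar e_*=\nu_2(\Sigma+\nu_2)^{-1}\Sigma^{1/2}\beta_*$, and
\[
\Tr(\Sigma^{-1}\oW)=\tB,\qquad
\frac{\Tr(H_*^{-1}\oW)}{\nu_2}=\tB+\frac{\|\bar e_*\|^2}{\nu_2(1-v_*)} .
\]
Assumption~\ref{ass:tech} gives
$\|\bar e_*\|^2/\nu_2\le\nu_2\langle\beta_*,(\Sigma+\nu_2)^{-1}\beta_*\rangle\le\sC_*\tB$.
Lemma~\ref{lem:stab} and \eqref{eq:nuplus} give $(1-v_*)^{-1}\le4\varrho_2/\eta$.
The error in \eqref{eq:aux} is therefore $O(\delta\varrho_2\tB)=O(\delta_2\tB)$.

\medskip
\noindent{\bf Step 4: The spectral tail.}
If $n>p/\eta$, then $S$ has rank less than $\eta n$, so $T_S(\eta n)=0$. The same
holds if $d\le\eta n$. Otherwise let $T=T_\Sigma(\eta n)>0$. The sum of the $k$
largest eigenvalues of $S$ is at least the sum of its first $k$ diagonal entries,
so
\[
T_S(\eta n)\le\sum_{k>\eta n}S_{kk}=\frac1p\sum_jq_j,\qquad
q_j=\sum_{k>\eta n}\xi_k^2\phi_k(w_j)^2 .
\]
By \eqref{eq:Q}, $\P(q_j>(1+t)T)\le C_0e^{-t/C_0}$. Hence
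$\log\E\exp(cq_j/T)\le1$ for some $c>0$ depending only on $C_0$. By independence
and Markov's inequality, $T_S(\eta n)\le2T/c$ with probability at least
$1-e^{-p}$.

The total failure probability is at most $2p^{-D-1}+e^{-p}\le p^{-D}$.
\end{proof}

\subsection{Approximation guarantee for the test error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on weights in the event of Proposition~\ref{prop:weights}, and apply
Theorem~\ref{thm:ridge} to the samples $g_i$, the matrix $S$ and the
regularization $\lambda$. Starred quantities now refer to this model. Here
$\varrho\lesssim\varrho_1$, so with conditional probability at least $1-n^{-D}$,
\[
\cR=(1+O(\delta_1))\,\frac{\|(I-H_*)\beta_*\|^2+\sigma_\eps^2v_*}{1-v_*}.
\]
The deterministic number $\nu_1$ nearly solves the equation defining $\nu_*$:
\[
|\lambda/\nu_1+\Tr J-n|=|\Tr J-t_1|\lesssim\delta_2n .
\]
Since $\nu_-\ge\lambda/n$, Lemma~\ref{lem:stab} and \eqref{eq:cond1} give
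$\nu_1/\nu_*=1+O(\varrho_1\delta_2)$. The eigenvalues of $H_*$ and $I-H_*$ agree
with those of $J$ and $I-J$ up to factors of this form.
Proposition~\ref{prop:weights} then yields
\[
\|(I-H_*)\beta_*\|^2=(1+O(\varrho_1\delta_2))\,\tB,\qquad
v_*=(1+O(\varrho_1\delta_2))\,\Upsilon .
\]
By \eqref{eq:cond1} once more, $1-v_*=(1+O(\varrho_1^2\delta_2))(1-\Upsilon)$.
Therefore $\cR=(1+O(\delta_1+\varrho_1^2\delta_2))\,\sR_{n,p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DLM}]
For $k\ge1/\eta$, the definition of $M_\Sigma$ gives
$k\,\xi^2_{\lfloor\eta k\rfloor}M_\Sigma(k)\ge T_\Sigma(\eta k)$. Hence
\[
\varrho_1\le\tilde\rho_\lambda(n,p),\qquad1+T_\Sigma(\eta p)/\gamma_+\le\rho_{\gamma_+}(p).
\]
Let $\gamma_0=p\nu_1+T_\Sigma(2p)$. We have
$\gamma_+\le\gamma_0+2p\,\xi_{\sm+1}^2$, and $\gamma_\lambda\le\gamma_+$ because
$\nu_1\ge\lambda/n$. Under form (ii) of \eqref{eq:cutoff} with $p\ge4$, or under
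form (i) with $\lambda\le n/4$, we have $2p\,\xi_{\sm+1}^2\le\gamma_+/2$. Under
form (i) with $\lambda>n/4$, we have
$2p\,\xi_{\sm+1}^2\le2p\le8p\nu_1\le8\gamma_0$. In all cases
$\gamma_+\le9\gamma_0$, and so
\[
\varrho_2\le1+T_\Sigma(\eta p)/\gamma_0\le9\rho_{\gamma_+}(p).
\]
Thus $\cE_0$ is at most $9^3$ times the rate in the corollary. Moreover,
\eqref{eq:DLMcond} gives
\[
\cE_0\le K^{4/5}n^{-1/10}\log^{5/2}n+9^3K\log^{-3/2}p .
\]
For large $n$ and $p$ this is small enough for Theorem~\ref{thm:main} to apply.
\end{proof}

\begin{remark}[The normalization in \eqref{eq:cutoff}]\label{rem:scale}
The condition $\xi_1\le1$ cannot be dropped from form (i). Take independent
standard Gaussian eigenfunctions, $n=p^2$, $\sigma_\eps=0$ and
$\xi_1=\dots=\xi_p=1$. Let $\beta_{*,1}=\nu_2^{-1/2}$ and $\beta_{*,p+1}=1$, with
all other coefficients zero. Keeping $p$ fixed and large, let $T_\Sigma(p)\to0$
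and then $\lambda\to0$. Then $\nu_2\asymp\sqrt\lambda$ and $\chi\sim1/(2\nu_2)$.
Assumption~\ref{ass:tech} eventually holds with $\sC_*=3$, and
$\sR_{n,p}\to\frac32(1-1/p)^{-1}$. The estimator tends to least squares on the
first $p$ coordinates, and $\beta_{*,1}$ contributes only
$O(\lambda\nu_2^{-1/2})\to0$ to its error. So $\cR$ tends to $1$ plus a
nonnegative variable of mean $p/(n-p-1)$, and $\cR/\sR_{n,p}$ is typically near
$2/3$.

With $\sm=1$ we have $\tilde\rho_\lambda(n,p)=1$ and
$\rho_{\gamma_+}(p)=O(\log p)$. Multiplying $\Sigma$ and $\lambda$ by a large
constant changes neither these numbers, nor $\cR$ and $\sR_{n,p}$, nor
Assumption~\ref{ass:tech}. It does make the first inequality of form (i) true,
along with $\lambda\ge n^{-K}$ and $\gamma_\lambda\ge p^{-K}$.
\end{remark}

\end{document}
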